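# One Extra Quartet Makes Building a Tree as Hard as Unique SAT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A binary tree on $n$ leaves can be specified by $n-3$ quartet splits, and by no fewer. Whenever $n-3$ splits determine a tree, dyadic closure recovers it in polynomial time. We ask how much of this survives when one more split is allowed. For every Boolean circuit we construct $n-2$ splits on $n$ leaves such that the binary trees consistent with them correspond one-to-one to the satisfying inputs of the circuit. Hence it is coNP-complete to decide whether $n-2$ splits determine a given tree. Unless NP = RP, no polynomial time algorithm finds the tree from $n-2$ splits that are promised to determine it. With no complexity assumption, we also show that for every odd $n\ge 15$ there are $n-2$ splits that determine a tree, although no $n-13$ of them imply any new split.

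## 1. INTRODUCTION

Quartet methods estimate an evolutionary tree by estimating some of its four-leaf subtrees and then assembling them. Erdős, Steel, Székely, and Warnow [7] showed that very little needs to be estimated. They assign a representative quartet to each of the $n-3$ internal edges of a binary tree. They then prove that the splits of these quartets generate all other splits under the dyadic rules of Dekker [6], which combine two splits at a time. Böcker, Bryant, Dress, and Steel [2], building on [3], extended this to every set of $n-3$ splits that determines a tree.

One split for each edge does not always determine the tree. The example in [7, Section 4.2] is
$$12|36,\qquad 34|15,\qquad 56|24, \tag{1}$$
which fits two trees. One more split removes the ambiguity. This suggests our question: *if $n-2$ splits determine a tree, can the tree still be built efficiently?* Such a set consists of one split for each internal edge and a single spare. One might therefore hope that slightly stronger rules would do, or at least that the running time would grow only with the number of spare splits.

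Earlier work leaves this open. Steel [12] gave five splits on seven leaves that determine a tree although no two of them share three leaves, so dyadic closure itself can fail. Bryant and Steel [5] found irreducible inference rules of every order; see also [9]. Steel [12] proved that consistency of quartet splits is NP-complete. Habib and Stacho [10] and Bonet, Linz, and St. John [4] proved that it is also hard to decide whether a consistent tree is unique. These hardness results place no constant bound on the number of spare splits.

We show that one spare split already gives the full difficulty of Boolean satisfiability (Theorems 5 and 6), which is best possible. The same construction shows how sharp a theorem of Grünewald [8] is. By that theorem a Hall-type counting condition guarantees consistency, whereas consistency is NP-complete for sets that miss the condition by one split.

Section 2 contains definitions and the results we quote. In Section 3 we prove the unconditional bound on inference rules. In Section 4, the main part of the paper, we encode a circuit by $n-2$ splits. Section 5 draws the algorithmic consequences.

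## 2. DEFINITIONS

**(I) Trees.** All trees are unrooted, leaf-labeled, and binary. The *median* of three leaves is the vertex common to the three paths between them. At an internal vertex the tree has three *branches*, each of which includes its edge at that vertex. A *cherry* is a pair of leaves with a common neighbor. The *restriction* of a tree to a set of leaves is the subtree they span, with vertices of degree 2 suppressed.

We *attach* a new leaf to an edge by subdividing the edge and joining the leaf to the new vertex. To *graft $x$ on a leaf $e$* is to attach $x$ to the edge incident with $e$.

**(II) Splits.** A tree *displays* the quartet split $ab|cd$ if the path from $a$ to $b$ and the path from $c$ to $d$ have no common vertex. For a set $Q$ of splits, $L(Q)$ is the set of leaves occurring in $Q$. The set $Q$ is *consistent* if some tree displays all its members. It *defines* $T$ if $T$ is the only such tree with leaf set $L(Q)$. It is *slim* if
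$$|L(J)|\ge |J|+3\quad\text{for every nonempty } J\subseteq Q.$$

**(III) Inference.** A set $J$ *implies* a split $s$ if every tree on $L(J\cup\{s\})$ that displays $J$ also displays $s$. An inference rule of *order* $r$ derives a split from at most $r$ splits that imply it. The dyadic rules have order 2.

We quote three results.

**Theorem 1** ([7, Lemma 2], [2]). *Every tree on $n\geq 4$ leaves is defined by its $n-3$ representative splits, and these can be ordered so that each contains a leaf absent from the earlier ones. If any $n-3$ splits define a tree on $n$ leaves, then their dyadic closure consists of all splits displayed by that tree.*

**Theorem 2** (Grünewald [8]). *Every slim set of quartet splits is consistent.*

**Theorem 3** (Valiant and Vazirani [13]). *Suppose that a randomized polynomial time algorithm rejects every unsatisfiable Boolean formula, and accepts with probability at least $1/2$ every formula with exactly one satisfying assignment. Then* NP = RP.

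We also use the following facts throughout.

**Lemma 1.** *Let $x,e,f,g$ be distinct leaves of a tree.*

*(i) If the tree displays $xe|fg$, then no edge separates both $x$ from $e$ and $f$ from $g$.*

*(ii) The tree displays $xe|fg$ if and only if $x$ and $e$ lie in the same branch at the median of $e,f,g$.*

*Proof.* An edge as in (i) would lie on both paths. For (ii), delete the path from $f$ to $g$. The leaves still connected to $e$ are exactly those of the stated branch. ∎

In particular, grafting a new leaf $x$ on $e$ always produces a tree displaying $xe|fg$. If the median of $e,f,g$ is adjacent to $e$, no other way of attaching $x$ does so. We then say that the graft is *forced*.

## 3. A LOWER BOUND FOR INFERENCE RULES

**Theorem 4.** *For every odd $n\ge15$ there is a set $Q$ of $n-2$ splits that defines a tree on $n$ leaves, such that no $J\subseteq Q$ with $|J|\le n-13$ implies a split outside $J$. Thus $Q$ is closed under all inference rules of order at most $n-13$.*

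*Proof.* Put $m=n-1$, an even number. Let $Q$ consist of the splits
$$s_i=(i,\,i+2\mid i+3,\,n)\quad(1\le i\le m-3),$$
$$s'=(1,\,m-2\mid m,\,n),\qquad s''=(1,\,2\mid 3,\,m).$$
They are all displayed by the caterpillar with leaves in the order $1,2,\dots,n$.

**Claim 1.** *The set $Q$ defines this caterpillar.*

*Proof of Claim 1.* Let $T$ display $Q$. We begin with the component argument of Aho et al. [1]. The neighbor of leaf $n$ divides the other leaves into two nonempty classes, and a displayed split $ab|cn$ puts $a$ and $b$ in the same class. The splits $s_i$ link all odd numbers below $m$, and also all even numbers below $m$. The split $s'$ links these two groups. Hence $m$ is alone in its class, and $\{m,n\}$ is a cherry.

It follows from $s''$ that $T$ displays $12|3n$. Suppose that $T$ restricts to the caterpillar on $1,\dots,j,n$, where $3\le j<m$. The median of $j-2,j,n$ is adjacent to $n$ in this caterpillar, so $s_{j-2}$ forces $j+1$ to be grafted on $n$. The claim follows by induction. ∎

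**Claim 2.** *If $J\subseteq Q$ and $2\le|J|\le n-13$, then $|L(J)|\ge|J|+4$.*

*Proof of Claim 2.* For a set $S$ of integers put $V(S)=S\cup(S+2)\cup(S+3)$. Suppose $S$ consists of $\rho\ge1$ maximal runs of consecutive integers. Then $V(S)\setminus(S+3)$ contains $\min S$, and it contains $i+2$ for the first element $i$ of each run. It also contains $\min S+1$ if that number is in $S$. Therefore
$$|V(S)|\ge|S|+\rho+1,\qquad\text{and}\qquad |V(S)|\ge|S|+3\ \text{ if }|S|\ge2. \tag{2}$$

Now let $S=\{i:s_i\in J\}$ and $k=|J|-|S|\le2$. Since $n\in L(J)$, we must show that $L(J)$ contains at least $|S|+k+3$ other leaves. This follows from (2) if $k=0$ or $\rho\ge4$.

Otherwise $\{1,\dots,m-3\}\setminus S$ has at least nine elements and at most four runs. It therefore contains three consecutive numbers $p-2,p-1,p$, with $3\le p\le m-3$. Let $S_1$ and $S_2$ be the parts of $S$ below and above these numbers. Then $V(S_1)\subseteq[1,p]$ and $V(S_2)\subseteq[p+1,m]$. Put
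$$\lambda=|L(J)\cap[1,p]|-|S_1|,\qquad \mu=|L(J)\cap[p+1,m]|-|S_2|.$$
We need $\lambda+\mu\ge k+3$, and we apply (2) to each nonempty part.

If $s''\in J$, then $\lambda\ge3$, because no $s_i$ contains all of $1,2,3$. Also $\mu\ge1$, and $\mu\ge2$ if $s'\in J$. This suffices.

If $s''\notin J$, then $s'\in J$, $k=1$, and $S\ne\emptyset$. Here $\lambda\ge1$ and $\mu\ge2$. If $S_1\ne\emptyset$, then $\lambda\ge2$. If $S_2\ne\emptyset$, then $\mu\ge3$, because no $s_i$ contains both $m-2$ and $m$. Again this suffices. ∎

Finally, let $|J|\le n-13$ and $s\notin J$. If $J$ contains another split on the four leaves of $s$, then $J$, being consistent, does not imply $s$. Otherwise choose a split $\tilde s\ne s$ on these leaves. By Claim 2 the set $J\cup\{\tilde s\}$ is slim, and by Theorem 2 it is consistent. So $J$ does not imply $s$. ∎

The set in Theorem 4 defeats local rules, but Claim 1 recovers its tree by a simple global argument. We next construct sets that obstruct algorithms of every kind.

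## 4. ENCODING A CIRCUIT BY $n-2$ SPLITS

**Theorem 5.** *From a Boolean circuit $C$ one can compute, in polynomial time, a set $Q$ of $n-2$ splits on $n$ leaves with the following properties.*

*(i) There is a bijection between the satisfying inputs of $C$ and the trees on $L(Q)$ that display $Q$. It is computable in polynomial time in both directions.*

*(ii) Deleting one specified split makes $Q$ slim.*

Since only one spare split is available, every other split must be paid for by a new leaf. We start with a fixed tree that has a distinguished edge. The variables are represented by leaves that can sit on either side of this edge. A sequence of tests then passes a signal along the edge, and the spare split demands that the signal reach the end.

### 4.1. From Circuits to Conditions

We use one-in-three satisfiability [11], in a standard form that preserves solutions. We may assume that $C$ has only NOT gates and binary AND gates.

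**Lemma 2.** *From $C$ one can compute in polynomial time a system of equations $x+y+z=1$, each in three distinct $0$–$1$ variables. The variables include the inputs of $C$. Restriction to these inputs is a bijection from the solutions to the satisfying inputs, and its inverse is computable in polynomial time.*

*Proof.* The equations
$$a+b+o=1,\quad a+b+o'=1,\quad o+o'+u=1,\quad a+u+o=1$$
have a unique solution, in which $o=o'=0$. For each wire $x$ introduce $\bar x$, with $x+\bar x+o=1$. This also handles NOT gates. For a gate $z=x\wedge y$ take new variables $r,s,t$ and the equations
$$z+r+\bar x=1,\qquad z+s+\bar y=1,\qquad r+s+t=1.$$
These say that $r=x-z\ge0$, $s=y-z\ge0$, and $x+y-2z\le1$. They force $z=x\wedge y$ and determine $r,s,t$. For the output wire $x$ add $x+o+o'=1$. ∎

Call the variables $\sigma_1,\dots,\sigma_N$. Replace each equation, on indices $i<j<k$, by the four *conditions*
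$$\mathrm{OR}(i,j,k),\quad \mathrm{NAND}(i,j),\quad \mathrm{NAND}(i,k),\quad \mathrm{NAND}(j,k).$$
An OR condition says that at least one of its variables is 1, and a NAND condition says that at most one is. Number all the conditions $1,\dots,K$, so that $K\ge4$. The solutions are unchanged. In particular, **in a solution, each OR condition has exactly one variable equal to 1.**

### 4.2. The Initial Tree

For $1\le c\le K$ take five leaves $a_c,a_c^1,v_c,b_c,b_c^1$. Join the $K$ rooted trees $((a_c,a_c^1),v_c)$ into a rooted binary tree with root $\alpha$, so that $\alpha$ lies between $a_1$ and $a_2$. Join the $K$ cherries $(b_c,b_c^1)$ into a rooted binary tree with root $\beta$, so that $\beta$ lies between $b_1$ and $b_2$. Add the edge $\alpha\beta$ and call the result $T_0$. Let $Q_0$ be its set of $5K-3$ representative splits.

Any tree displaying $Q_0$, possibly with more leaves, restricts to $T_0$. It therefore has well-defined vertices $\alpha$ and $\beta$. We call a leaf of such a tree

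- *low* if its path to $\beta$ passes through $\alpha$,
- *high* if its path to $\alpha$ passes through $\beta$,
- *middle* otherwise.

These properties do not change when further leaves are attached. The low leaves are separated from all others by an edge, and so are the high leaves.

**Lemma 3.** *Suppose a tree displays $Q_0$ and $xe|fg$.*

*(i) If $e$ and $g$ are low, then $x$ or $f$ is low. The same holds with "high" in place of "low."*

*(ii) Suppose exactly one of $f,g$ is high. Then $x$ is high if and only if $e$ is high. Moreover, if $x$ is middle, then one of $e,f,g$ is middle.*

*Proof.* Part (i) and the first assertion of (ii) follow from Lemma 1(i), applied to the two edges just mentioned. Suppose that $x$ is middle and none of $e,f,g$ is. Then $e$ is low, and exactly one of $f,g$ is low. This again contradicts Lemma 1(i). ∎

### 4.3. Switches for the Variables

For $i=1,\dots,N$ in turn, introduce leaves $p_c^i,q_c^i$ for $1\le c\le K$, and write $p_0^i=p_K^i$. Add the $2K$ splits
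$$q_c^i\,a_c\mid p_{c-1}^i\,a_c^i,\qquad\quad q_c^i\,b_c\mid p_c^i\,b_c^i\qquad(1\le c\le K). \tag{3}$$
If $i<N$, also introduce leaves $a_c^{i+1},b_c^{i+1}$ and add the $2K$ splits
$$a_c^{i+1}a_c\mid q_c^i\,a_c^i,\qquad\quad b_c^{i+1}b_c\mid q_c^i\,b_c^i\qquad(1\le c\le K). \tag{4}$$
Let $Q_1$ consist of $Q_0$ and all these splits.

For $K=1$, the splits (3) would be the first two splits of (1), up to renaming. Extending that pair to a cycle lets one binary choice move $2K$ leaves at once.

**Lemma 4.** *The trees on $L(Q_1)$ that display $Q_1$ are $2^N$ distinct trees $T_\sigma$, indexed by $\sigma\in\{0,1\}^N$. The tree $T_\sigma$ is obtained from $T_0$ by the following steps, for $i=1,\dots,N$ in turn and for all $c$.*

- *If $\sigma_i=0$, graft $q_c^i$ on $a_c$ and $p_c^i$ on $b_c^i$.*
- *If $\sigma_i=1$, graft $q_c^i$ on $b_c$ and $p_{c-1}^i$ on $a_c^i$.*
- *Then, if $i<N$, graft $a_c^{i+1}$ on $a_c$ and $b_c^{i+1}$ on $b_c$.*

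*Proof.* Suppose inductively that we have a tree in which every $\{a_c,a_c^i\}$ is a low cherry and every $\{b_c,b_c^i\}$ is a high cherry. Consider an extension by the leaves $p_c^i,q_c^i$ that displays (3).

By Lemma 3(i), one of $q_c^i,p_{c-1}^i$ is low, and one of $q_c^i,p_c^i$ is high. If some $q_c^i$ is low, then $p_c^i$ is high, so the next $q$-leaf around the cycle is low. Hence all $q_c^i$ are low and all $p_c^i$ are high. If no $q_c^i$ is low, then all $p_c^i$ are low, and hence all $q_c^i$ are high.

In the first case, the median of $a_c,a_c^i,p_{c-1}^i$ is the vertex at which the old cherry $\{a_c,a_c^i\}$ was joined. By Lemma 1(ii), $q_c^i$ lies in the branch at this vertex that contains $a_c$. Likewise, $p_c^i$ lies in the branch containing $b_c^i$ at the vertex of the old cherry $\{b_c,b_c^i\}$. These $2K$ branches are disjoint, and each contains just one old leaf. So the extension is the one described for $\sigma_i=0$. The second case gives the extension for $\sigma_i=1$ in the same way. Both extensions display (3), since one pair of each split is a cherry.

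In either extension, the median of $a_c,q_c^i,a_c^i$ is adjacent to $a_c$, and the median of $b_c,q_c^i,b_c^i$ is adjacent to $b_c$. Thus (4) forces the remaining grafts, which create the cherries needed for $i+1$. Distinct vectors $\sigma$ give distinct sets of low leaves. ∎

No leaf of $T_\sigma$ is middle, and
$$\sigma_i=1\iff p_c^i\text{ is low}\iff q_c^i\text{ is high}. \tag{5}$$

Let $e$ be a low or high leaf. Of the three branches at its neighbor, one is the edge to $e$ and one leads toward the middle of the tree. Let $\operatorname{sib}(e)$ be the set of leaves in the third. This set is entirely low or entirely high. The description in Lemma 4 gives the following properties of $T_\sigma$.

**(S1)** If $p_c^i$ is high, then $\operatorname{sib}(p_c^i)$ contains $b_c^i$.

**(S2)** If $q_c^i$ is high, then $\operatorname{sib}(q_c^i)$ contains $b_c$ and every high $p_c^j$ with $j>i$.

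**(S3)** If $q_c^i$ is low, then $\operatorname{sib}(q_c^i)$ contains every low $q_c^j$ with $j>i$.

**(S4)** The set $\operatorname{sib}(v_c)$ contains every low $q_c^i$ and every low $p_{c-1}^i$.

### 4.4. Tests for the Conditions

Each remaining leaf $x$ is introduced with one split $xe|fg$, where $e,f,g$ are earlier leaves. We call $e$ the *host* of $x$, and $f,g$ its *guards*. The first such leaf is $t_0$, with the split
$$t_0\,a_1\mid b_1\,b_2. \tag{6}$$

For $c=1,\dots,K$ in turn we add a test for condition $c$. Within this test we omit the subscript $c$, and we write $t=t_{c-1}$ and $t'=t_c$. Recall that $i<j$ in both kinds of condition. The new leaves are introduced in the order listed.

*Test for* $\mathrm{OR}(i,j,k)$. The new leaves are $y^i,y^j,y^k,z,w,t'$, and the splits are
$$y^h p^h\mid t\,b^h\ \ (h=i,j,k),\qquad z\,q^i\mid y^j q^j,\qquad w\,v\mid y^i z,\qquad t'w\mid y^k q^k. \tag{7}$$

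*Test for* $\mathrm{NAND}(i,j)$. The new leaves are $y^j,y',z,w,t'$, and the splits are
$$y^j p^j\mid t\,b^j,\qquad y'q^j\mid t\,b,\qquad z\,q^i\mid y^jq^j,\qquad w\,v\mid p_{c-1}^i\,z,\qquad t'w\mid y'p^j. \tag{8}$$

Finally we add the spare split, which introduces no leaf:
$$t_K\,b_1\mid a_1\,a_2. \tag{9}$$
Let $Q$ consist of $Q_1$ and (6)–(9), and let $n=|L(Q)|$. Between $Q_0$ and (9) we added equally many leaves and splits, so $|Q|=n-2$.

Table 1 lists the ways in which the signal can cross a test.

**TABLE 1.** Routes through a test

| Test | Requirement | Route |
|---|---|---|
| OR | $\sigma_k=1$ | $t,\ y^k,\ t'$ |
| OR | $\sigma_i=1$ | $t,\ y^i,\ w,\ t'$ |
| OR | $\sigma_i=0,\ \sigma_j=1$ | $t,\ y^j,\ z,\ w,\ t'$ |
| NAND | $\sigma_j=0$ | $t,\ y',\ t'$ |
| NAND | $\sigma_i=0,\ \sigma_j=1$ | $t,\ y^j,\ z,\ w,\ t'$ |

**Lemma 5.** *Let $T$ display $Q$ and restrict to $T_\sigma$. Then every test has a route whose requirement holds and whose leaves are all middle. In particular, $\sigma$ is a solution.*

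*Proof.* We first determine which leaves are high.

**Claim 3.** *No $t_c$ is high. Every leaf introduced in (7) or (8) has exactly one high guard, and is high if and only if its host is high.*

*Proof of Claim 3.* By (6), $t_0$ is not high. Suppose that $t$ is not high. We take the new leaves in order, applying Lemma 3(ii) and (5).

The guards of each $y^h$, and those of $y'$, are $t$ and a high leaf. So $y^h$ is high exactly when $p^h$ is, and $y'$ is high exactly when $q^j$ is. Each of the pairs $\{y^h,q^h\}$ and $\{y',p^j\}$ therefore has exactly one high member. This covers the guards of $z$ and $t'$.

It follows that $z$ is high exactly when $q^i$ is. Hence the guards of $w$, which are $\{y^i,z\}$ or $\{p_{c-1}^i,z\}$, also include exactly one high leaf. Since $v$ is low, $w$ is not high, and then neither is $t'$. ∎

By (9), $t_K$ is not low, so it is middle. Now consider any test. No leaf of $L(Q_1)$ is middle, so Claim 3 and Lemma 3(ii) give the following implications.

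- If $t'$ is middle, then $w$ or the guard $y^k$ (for OR) or $y'$ (for NAND) is middle.
- If $w$ is middle, then $z$ is middle, or the test is an OR and $y^i$ is middle.
- If $z$ is middle, then $y^j$ is middle and $\sigma_i=0$.
- If $y^h$ is middle, then $t$ is middle and $\sigma_h=1$.
- If $y'$ is middle, then $t$ is middle and $\sigma_j=0$.

Thus, if $t'$ is middle, some route is entirely middle and its requirement holds. In particular $t$ is middle, and we can work backward from $t_K$ through all the tests. Every requirement in Table 1 implies the condition being tested. ∎

It remains to show that a solution leaves no freedom in the tree, even for the leaves that do not carry the signal.

**Lemma 6.** *If $\sigma$ is a solution, then exactly one tree on $L(Q)$ displays $Q$ and restricts to $T_\sigma$.*

*Proof.* For a solution, exactly one requirement in Table 1 holds for each test. Call the leaves on the corresponding routes *active*. These include all the $t_c$. By Lemma 5, the active leaves are middle in any tree of the required kind.

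Starting from $T_\sigma$, attach the remaining leaves one at a time, in their order of introduction. We show that each has exactly one position in which its split is displayed and, if it is active, it is middle. This proves uniqueness. It also proves existence, because (9) is displayed when $t_K$ is middle.

We maintain two properties.

**(a)** Every inactive leaf added so far was grafted on its host.

**(b)** The path from the latest active leaf to $\alpha$ joins the $\alpha\beta$ path at the vertex $\gamma$ adjacent to $\alpha$.

The leaf $t_0$ must be attached to the edge $\alpha\beta$. This displays (6) and establishes (b). Let $x$ be a later leaf. It has exactly one high guard, since the proof of that fact in Claim 3 uses only the splits of earlier leaves.

*Case 1: $x$ is active, and is not a leaf $t'$ preceded by $w$ on its route.* The host of $x$ is low. For $y^h,y'$, and $z$ this follows from the requirement of the route and (5). For $w$ the host is $v$. For $t'$ the host is an inactive $w$, which was grafted on $v$.

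One guard of $x$ is its predecessor on the route, which is the latest active leaf, and the other guard is high. So the median of the host and the guards is $\gamma$. By Lemma 1(ii), the split is displayed exactly when $x$ is attached in the branch at $\gamma$ containing $\alpha$. The only edge of this branch that makes $x$ middle is $\gamma\alpha$. Attaching $x$ there preserves (b).

*Case 2: $x=t'$, and its host $w$ is active.* The leaf $w$ has just been attached to the $\alpha\beta$ path. One guard of $x$ is the inactive leaf $y^k$ or $y'$, which is high. The other is $q^k$ or $p^j$, which is low. So the median is adjacent to $w$, and the graft on $w$ is forced. The leaf $t'$ is middle, and (b) is preserved.

*Case 3: $x$ is inactive.* Its host $e$ is a leaf of $T_\sigma$. The hosts in (7) and (8), taken over all tests, are distinct. Thus nothing has been grafted on $e$ since $T_\sigma$ was formed. By (a), the present set $\operatorname{sib}(e)$ consists of its members in $T_\sigma$ and the leaves grafted on them. We check that it contains a guard of $x$.

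- If $x=y^h$, then $\sigma_h=0$. So $e=p^h$ is high, and (S1) gives the guard $b^h$.
- If $x=y'$, then $\sigma_j=1$. So $e=q^j$ is high, and (S2) gives the guard $b$.
- If $x=z$, then $\sigma_j=0$. So $q^j$ is low, and $y^j$ was grafted on the high leaf $p^j$. If $e=q^i$ is low, (S3) gives the guard $q^j$. If it is high, (S2) gives the guard $y^j$.
- If $x=w$, then $z$ is inactive too, and was grafted on $q^i$. If $\sigma_i=0$, then $q^i$ is low and (S4) gives the guard $z$. If $\sigma_i=1$, the test must be a NAND, and (S4) gives the low guard $p_{c-1}^i$.

Exactly one guard is high, so $\operatorname{sib}(e)$ cannot contain both. Hence the median of $e$ and the guards is adjacent to $e$, and the graft on $e$ is forced. This preserves (a) and (b). ∎

*Proof of Theorem 5.* Lemmas 4–6 give a bijection between the solutions $\sigma$ and the trees on $L(Q)$ displaying $Q$. We read $\sigma$ from the tree by (5), and the proofs construct the tree from $\sigma$. Since $n=O(NK)$, all of this takes polynomial time. Together with Lemma 2 this proves (i).

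For (ii), delete (9) and divide the other splits into groups, in their order of introduction. The set $Q_0$ is one group, the splits (3) for each fixed $i$ form a group, and every other split is a group by itself.

Any $h\ge1$ splits of a group contain at least $h$ leaves absent from all earlier groups. They also contain at least $h+3$ leaves in total. For $Q_0$ both statements follow from the ordering in Theorem 1, and for single splits they are clear. The splits (3) correspond to the edges of a cycle on the $2K$ new leaves. So $h$ of them contain at least $h$ new leaves and exactly $2h$ old ones, which is enough when $h\ge2$.

Given a nonempty subset $J$, use the second bound for the earliest group that meets $J$, and the first bound for all later groups. Summing gives $|L(J)|\ge|J|+3$. ∎

## 5. THE COMPLEXITY OF BUILDING THE TREE

**Theorem 6.** *Fix $d\ge1$, and consider sets $Q$ of $n-3+d$ quartet splits on $n$ leaves.*

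*(i) Given $Q$ and a tree $T$ on $L(Q)$ displaying $Q$, it is coNP-complete to decide whether $Q$ defines $T$.*

*(ii) Suppose a randomized polynomial time algorithm, given any such $Q$ that defines a tree, returns that tree with probability at least $1/2$. Then* NP = RP.

*(iii) For $d=1$, deciding whether $Q$ is consistent is NP-complete, and counting the trees on $L(Q)$ that display $Q$ is #P-complete. Both statements hold even if deleting one specified split makes $Q$ slim.*

*Proof.* First let $d=1$. Whether a tree displays $Q$ can be checked in polynomial time, so the problems in (i) and (iii) belong to the stated classes. Part (iii) is then immediate from Theorem 5.

For (i), given a circuit $C(x_1,\dots,x_r)$, form
$$C'=\bigl(x_0\wedge C(x_1,\dots,x_r)\bigr)\vee\bigl(\neg x_0\wedge\neg x_1\wedge\dots\wedge\neg x_r\bigr).$$
Apply Theorem 5 to $C'$, and let $T$ be the tree corresponding to the all-zero input. Then $Q$ defines $T$ if and only if $C$ is unsatisfiable.

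For (ii), given a formula, construct $Q$ and run the supposed algorithm up to its polynomial time bound. Accept if it returns a tree displaying $Q$. An unsatisfiable formula is never accepted. If the formula has exactly one satisfying assignment, then $Q$ defines a tree, and we accept with probability at least $1/2$. Now apply Theorem 3.

For $d>1$, add to $Q$ another $d-1$ splits displayed by $T_0$. There are enough of these if $K$ is large, which we can arrange by repeating equations. They are implied by $Q_0$, so they do not change the set of trees displaying $Q$. ∎

The dyadic closure algorithm of [7] returns a tree only when it has proved that the tree is unique. By part (i), unless P = NP, no polynomial time algorithm with this property succeeds on all defining sets of $n-2$ splits. By part (ii), unless NP = RP, giving up the proof of uniqueness does not help.

## 6. SUMMARY

The assembly of a tree from quartets changes character between $n-3$ and $n-2$ splits. Table 2 compares the two cases. Its middle column follows from Theorem 1, and its last column from Theorems 4 and 6.

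**TABLE 2.** Worst case behavior on $n$ leaves

| | $n-3$ splits | $n-2$ splits |
|---|---|---|
| Order of rules needed to complete a defining set | at most 2 | more than $n-13$, for odd $n\ge15$ |
| Deciding whether a given tree is defined | polynomial | coNP-complete |
| Finding the tree from a defining set | polynomial | not polynomial, unless NP = RP |

Our hard sets use quartets whose leaves are far apart in the tree, and they do not conflict with the guarantees of [7], whose input contains all the representative splits. We do not know whether the problem remains hard when all $n-2$ splits come from short quartets in the sense of [7].

## REFERENCES

[1] A. V. Aho, Y. Sagiv, T. G. Szymanski, and J. D. Ullman, Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions, *SIAM J. Comput.* 10 (1981), 405–421.

[2] S. Böcker, D. Bryant, A. W. M. Dress, and M. A. Steel, Algorithmic aspects of tree amalgamation, *J. Algorithms* 37 (2000), 522–537.

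[3] S. Böcker, A. W. M. Dress, and M. A. Steel, Patching up X-trees, *Ann. Comb.* 3 (1999), 1–12.

[4] M. L. Bonet, S. Linz, and K. St. John, The complexity of finding multiple solutions to betweenness and quartet compatibility, *IEEE/ACM Trans. Comput. Biol. Bioinform.* 9 (2012), 273–285.

[5] D. Bryant and M. A. Steel, Extension operations on sets of leaf-labelled trees, *Adv. Appl. Math.* 16 (1995), 425–453.

[6] M. C. H. Dekker, *Reconstruction methods for derivation trees*, Master's thesis, Vrije Universiteit, Amsterdam, 1986.

[7] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Struct. Alg.* 14 (1999), 153–184.

[8] S. Grünewald, Slim sets of binary trees, *J. Combin. Theory Ser. A* 119 (2012), 323–330.

[9] S. Grünewald, M. Steel, and M. S. Swenson, Closure operations in phylogenetics, *Math. Biosci.* 208 (2007), 521–537.

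[10] M. Habib and J. Stacho, Unique perfect phylogeny is intractable, *Theoret. Comput. Sci.* 476 (2013), 47–66.

[11] T. J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing* (1978), 216–226.

[12] M. Steel, The complexity of reconstructing trees from qualitative characters and subtrees, *J. Classification* 9 (1992), 91–116.

[13] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986), 85–93.
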